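# Limitation on Residual-Based Conflict in Linear Regression with Multiple Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Before applying Bayesian Student-$t$ regression, Hayashi (2020) checks that an outlier conflicts with the other observations, meaning that its least squares residual grows faster than theirs. We study how many simultaneous outliers such a check can accommodate. For every full-rank $n\times p$ design, every $L_q$ fit with $1<q\le3$, and any fixed positive weights on the observations and residuals, at most $n/(1+p^{(q-1)/2})+2p$ outliers can make the check fail. For least squares, the constant is sharp: the best design withstands $(1+o(1))n/\sqrt p$ outliers when $p\to\infty$ and $n/p^{3/2}\to\infty$. For $n$ large relative to $p$, the best attainable fraction decays in $p$ with exponent $\min\{(q-1)/2,1\}$ for every $q>1$. We also quantify how far the residual of a non-outlier can exceed those of all the outliers.

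*Keywords:* Outlier, Linear regression model, Conflict of information, Hat matrix, Swamping

## 1 Introduction

Heavy-tailed errors protect a Bayesian analysis by resolving a conflict of information: when a few observations disagree with the rest, the posterior distribution sides with the rest. Andrade and O'Hagan (2011) analyzed this mechanism for location-scale models. In regression, Peña et al. (2009) showed that high leverage can defeat it. Gagnon and Hayashi (2023) proved that, for fixed continuous covariates and large $n$, Student-$t$ regression with $\gamma$ degrees of freedom (DoFs) partially rejects a fraction of outliers approaching $1/(1+\gamma)$.

Hayashi (2020) proceeded in two stages. The first stage uses ordinary least squares (OLS) to decide whether a conflict exists. As the outlier moves away, its residual must grow faster than the residual of any non-outlier. This leads to conditions on the hat matrix, including leverage below $1/2$. The second stage imposes these conditions on each outlier separately and derives a bound on the number of outliers, about 25% for 3 DoFs. This leaves open whether the conflict of the first stage persists when the outliers move together.

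For OLS, that requirement is the exact recovery condition of Tropp (2004) for the columns of the residual projection. Papageorgiou et al. (2015) gave sufficient conditions under which deleting the largest residual identifies the outliers. On the negative side, Rauhut (2008) proved limits on greedy recovery for random Fourier matrices. Garg et al. (2026) proved limits for linear decoders that must approximate or threshold every coordinate. The requirement considered here is only that one outlier be ranked first, and the fit may be nonlinear.

The breakdown of the fitted coefficients is a related but different question. It was studied for fixed designs by Ellis and Morgenthaler (1992) and Mizera and Müller (1999), and for contaminated covariates by Maronna et al. (1979). The coefficients of the fits considered here diverge with a single outlier, whereas the ranking of their residuals can survive many.

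This study establishes the limitation of the first stage. With $n$ observations and $p$ coefficients, the results are as follows.

- For every design and every $L_q$ fit with $1<q\le3$, at most $n/(1+p^{(q-1)/2})+2p$ outliers can destroy the conflict. This remains true after studentizing the residuals or down-weighting points by their leverage (Theorem 1).
- For OLS, explicit designs attain the resulting rate $n/\sqrt p$, including its constant, when $p\to\infty$ and $n/p^{3/2}\to\infty$ (Theorem 2).
- As $n\to\infty$, the best attainable fraction is $p^{-(q-1)/2}$ up to a factor of order $\sqrt{\log p}$ for $1<q\le3$. It has order $1/p$ for $q\ge3$, and equals $1/(2p)$ for $q\ge5$ (Corollary 2).

In particular, when $p>\gamma^2$ and $n$ is large, no design allows the OLS stage to reach the fraction $1/(1+\gamma)$. With 3 DoFs, this happens from $p=10$ onward.

Section 2 defines conflict for multiple outliers and collects three lemmas. Section 3 proves the limitation. Section 4 constructs designs that attain it and treats simple regression. Section 5 concludes.

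## 2 Conflicting Information with Multiple Outliers

Consider the model $y=X\beta+u$, where $X$ is a fixed $n\times p$ matrix of rank $p$ with rows $x_i^T$. Following Hayashi (2020), let $y=a+\omega b$ with $\omega\to\infty$. We call $b\ne0$ a *pattern*. Its support $L$ is the set of outliers, and we write $l=|L|$ and $k=n-l$.

For $q>1$ and fixed weights $v_i>0$, define
$$\hat\beta(y)=\arg\min_\beta\sum_{i=1}^nv_i|y_i-x_i^T\beta|^q,\qquad e(y)=y-X\hat\beta(y).$$
OLS is the case $q=2$, $v_i=1$. By strict convexity, $\hat\beta(y)$ is the unique solution of
$$\sum_{i=1}^nv_i\,\psi(e_i)\,x_i=0,\qquad\psi(t)=|t|^{q-1}\operatorname{sgn}t.\tag{1}$$
The map $e$ is continuous and homogeneous, so $e(a+\omega b)/\omega\to e(b)$. Thus $e(b)$ is the vector of growth rates of the residuals.

We also allow fixed weights $\lambda_i>0$ in comparing residuals. Let $H=(h_{ij})=X(X^TX)^{-1}X^T$. If $0<h_{ii}<1$, the choices $(1-h_{ii})^{-1/2}$, $(1-h_{ii})^{-1}$, and $h_{ii}^{1/2}/(1-h_{ii})$ rank OLS residuals by studentized residual, deleted residual, and Cook's distance, respectively.

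**Definition.** For $K\ge1$, a pattern $b$ is *$K$-swamping* if
$$\max_{j\notin L}\lambda_j|e_j(b)|\ \ge\ K\max_{i\in L}\lambda_i|e_i(b)|,$$
where an empty maximum is zero. Let $l_q(X,K)$ be the smallest number of outliers in a $K$-swamping pattern.

A pattern that is not 1-swamping is in *conflict* with the non-outliers: at least one outlier's residual grows faster than those of all non-outliers. A pattern in the column space of $X$ has $e(b)=0$ and is $K$-swamping for every $K$. We say *unweighted* when all $v_i$ and $\lambda_i$ equal 1.

For unweighted OLS with the single outlier $n$, conflict means $1-h_{nn}>|h_{nj}|$ for all $j<n$, which is Hayashi's criterion. For a general set $L$, if $I-H_{LL}$ is invertible, then $e_L=(I-H_{LL})b_L\neq0$ and
$$e_j=-c^Te_L,\qquad c=(I-H_{LL})^{-1}H_{Lj}\qquad(j\notin L).\tag{2}$$
Hence no pattern supported on $L$ is $K$-swamping if $\|c\|_1<K$ for every $j\notin L$. For $K=1$, this is Tropp's condition. It holds if every leverage is below $1/(2l)$, which is the direct extension of Hayashi's bound $1/2$. Since the leverages sum to $p$, that extension can only certify $l<n/(2p)$.

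*Remark.* We use the criterion itself because the hat-matrix conditions that Hayashi derives from it are very restrictive. They include $h_{nj}>0$ and $\sum_{i<n,\,i\ne j}h_{ni}^2\ge1/8$ for all $j<n$. Put $h=h_{nn}$ and $M=\max_{j<n}h_{nj}$. With an intercept, $\sum_{j<n}h_{nj}=1-h$ and $\sum_{j<n}h_{nj}^2=h(1-h)$, so positivity gives $M\ge h$. Then $1/8\le h-h^2-M^2\le h-2h^2\le1/8$. Equality forces every entry of the row to be $1/4$, so $n=4$.

The first lemma sets aside a few observations that can offset any of the others. It repeats the classical choice of a basis of maximal volume.

**Lemma 1.** *Let $z_1,\dots,z_n\in\mathbb R^p$ and let $m\ge1$ be an integer. There is a set $R$ with $|R|\le mp$ for which one of the following holds.*

*(i) The vectors outside $R$ do not span $\mathbb R^p$.*

*(ii) They span $\mathbb R^p$, and every vector $\sum_{i\notin R}\xi_iz_i$ can be written as $\sum_{i\in R}u_iz_i$ with $|u_i|\le\|\xi\|_1/m$.*

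*Proof.* Repeat the following step $m$ times: among the remaining vectors, move to $R$ a set of $p$ vectors with the largest absolute determinant. If the remaining vectors fail to span at any stage, including after the last step, stop; then (i) holds. Otherwise, Cramer's rule and maximality show that every vector outside $R$ has coordinates in $[-1,1]$ in each of the $m$ bases. Averaging the $m$ expansions gives (ii). ∎

**Lemma 2.** *Suppose that the rows $x_i$, $i\in U$, span $\mathbb R^p$. There are $j\in U$ and $w\in\mathbb R^p$ such that $t_i=x_i^Tw$ satisfies*
$$t_j=1,\qquad|t_i|\le1\quad(i\in U),\qquad\sum_{i\in U}t_i^2\le|U|/p.$$

*Proof.* Let $h'$ denote the entries of the hat matrix of the rows in $U$. Choose $j$ with the largest leverage, so that $h'_{jj}\ge p/|U|$. Take $w=(X_U^TX_U)^{-1}x_j/h'_{jj}$. Then $t_i=h'_{ij}/h'_{jj}$. The Cauchy–Schwarz inequality gives $|t_i|\le1$, and idempotence gives $\sum_{i\in U}t_i^2=1/h'_{jj}$. ∎

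**Lemma 3.** *Consider unweighted fits.*

*(i) If $X$ is block diagonal, $l_q(X,K)$ is at least the smallest of its values over the blocks.*

*(ii) If $X$ is a single column of $n$ ones, $l_q(X,K)\ge n/2$.*

*Proof.* (i) The blocks are fitted separately. Let $b$ be $K$-swamping. If some non-outlier has a nonzero residual, the restriction of $b$ to the block containing the largest such residual is $K$-swamping. Otherwise all residuals vanish, and any nonzero block of $b$ is $K$-swamping.

(ii) Let $l<n/2$, let $t$ be the fitted constant, and put $M=\max_{i\in L}|e_i|$. Equation (1) gives $k|t|^{q-1}\le lM^{q-1}$. If $M=0$, then $t=0$ and $b=0$, which is excluded. Thus $|t|<M$, and $b$ is not $K$-swamping. ∎

## 3 Limitation on the Number of Outliers

The argument first fixes a fitted surface that passes far from one non-outlier but is close to the typical one. It then finds outliers that produce this fit. We initially allow each observation to be an outlier to a fractional degree. We then round by passing to a vertex of a polytope, a standard device in discrepancy theory (Beck and Fiala, 1981).

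**Theorem 1 (Limitation for every design).** *Let $X$ have rank $p$, and let the weights $v_i,\lambda_i>0$ be arbitrary.*

*(1a) If $1<q\le3$ and $K\ge1$, then*
$$l_q(X,K)\le\frac{n}{1+(\sqrt p/K)^{q-1}}+(m+1)p,$$
*where $m=1$ if $K=1$, and $m=\lceil(p+1)K^{q-1}\rceil$ if $K>1$.*

*(1b) If $q\ge3$, then $l_q(X,1)\le n/(p+1)+2p$. If $q\ge5$, then $l_q(X,1)\le n/(2p)+2p$.*

*Proof.* Replacing $(x_i,b_i,v_i)$ by $(\lambda_ix_i,\lambda_ib_i,v_i\lambda_i^{-q})$ leaves the fit unchanged and multiplies $e_i$ by $\lambda_i$. We may therefore assume $\lambda_i=1$. In (1b), take $K=m=1$.

Put $z_i=v_ix_i$ and $\phi=K^{1-q}\le1$. Take $R$ from Lemma 1, and let $U$ be its complement. In case (i) of that lemma, some $w\ne0$ has $x_i^Tw=0$ on $U$. Then $b=Xw$ is $K$-swamping with at most $mp$ outliers, and we are done. Assume case (ii), and take $j$, $w$, and $t$ from Lemma 2.

*Step 1: fractional outliers.* For $i\in U'=U\setminus\{j\}$, choose $s_i\in\{-1,1\}$ with $s_it_i=|t_i|$, and define
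$$u_i(\theta)=-(1-\theta)\psi(t_i)+\theta s_i\phi\qquad(0\le\theta\le1).$$
When the fitted value is $t_i$, the value $u_i(0)$ is the score $\psi(e_i)$ of a non-outlier. The value $u_i(1)$ is the score of an outlier with residual $s_i/K$. We have $|u_i(\theta)|\le1$, and $u_i$ vanishes at
$$\theta_i^0=\frac{(K|t_i|)^{q-1}}{1+(K|t_i|)^{q-1}}.$$
Hence the polytope
$$\Big\{\theta\in[0,1]^{U'}:\ \sum_{i\in U'}u_i(\theta_i)z_i=0\Big\}$$
contains $\theta^0$.

*Step 2: rounding.* Let $\theta$ be a vertex that minimizes $\sum_i\theta_i$. The polytope is cut from a cube by $p$ affine equations, so $N=\{i:0<\theta_i<1\}$ has at most $p$ elements. The set $O=\{i:\theta_i=1\}$ satisfies $|O|\le\sum_i\theta_i^0$.

Set $u_j=-1$ and $u_i=u_i(\theta_i)$ for $i\in U'$. If $K>1$, replace $u_i$ by zero for $i\in N$. In both cases, $|u_i|\le\phi$ on $O\cup N$. Moreover,
$$\sum_{i\in U}u_iz_i=\begin{cases}-z_j,&K=1,\\-z_j-\sum_{i\in N}u_i(\theta_i)z_i,&K>1.\end{cases}$$
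The absolute values of the coefficients on the right sum to at most $1$ and $p+1$, respectively. By Lemma 1 and the choice of $m$, we can choose $u_i$ for $i\in R$ so that $|u_i|\le\phi$ and $\sum_{i=1}^nu_iz_i=0$.

*Step 3: the pattern.* Put $e_i=\psi^{-1}(u_i)$ and $b=Xw+e$. By (1), $\hat\beta(b)=w$ and $e(b)=e$. In particular, $b\ne0$ because $e_j=-1$.

Outside $R\cup O\cup N$, we have $e_i=-t_i$, so $b_i=0$. On $R\cup O\cup N$, we have $|e_i|\le1/K$. Since $j$ is a non-outlier with $|e_j|=1$, the pattern is $K$-swamping. Thus
$$l_q(X,K)\le(m+1)p+\sum_{i\in U}G(K^2t_i^2),\qquad G(s)=\frac{s^{(q-1)/2}}{1+s^{(q-1)/2}}.$$

*Step 4: counting.* For $q\le3$, the function $G$ is increasing and concave. Jensen's inequality and Lemma 2 bound the sum by $nG(K^2/p)$, which proves (1a).

For $K=1$, every argument of $G$ lies in $[0,1]$. On that interval, $G(s)\le s/(1+s)$ if $q\ge3$, and $G(s)\le s^2/(1+s^2)\le s/2$ if $q\ge5$. Jensen's inequality and Lemma 2 now give (1b). ∎

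To compare the two stages, recall Theorem 1 of Gagnon and Hayashi (2023). It concerns continuous covariates, an integer number $\gamma$ of DoFs, and a prior bounded by $\max\{C,C/\sigma\}$. If
$$k\ge\max\{n/2+p-1/2,\ l\gamma+p+2\},\tag{3}$$
the Student-$t$ posterior converges as $\omega\to\infty$ to the distribution proportional to $\sigma^{l\gamma}$ times the posterior given the non-outliers.

**Corollary 1.** *Let $\gamma\ge1$, $p>\gamma^2$, and $1\le K<\sqrt p/\gamma$. For all sufficiently large $n$, every design in which any $p$ rows are linearly independent has a pattern that satisfies (3), has $e(b)\ne0$, and is $K$-swamping for OLS.*

*Proof.* Theorem 1 gives a $K$-swamping pattern with $l\le nK/(K+\sqrt p)+O(1)$, uniformly in $X$. Since $K/(K+\sqrt p)<1/(1+\gamma)\le1/2$, condition (3) holds for large $n$. If $e(b)=0$, then $b$ lies in the column space of $X$ and vanishes on $k\ge p$ rows. This would force $b=0$. ∎

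Therefore, conflict in the OLS sense is not necessary for partial robustness. With 3 DoFs and large $n$, the posterior can partially reject all the outliers while the OLS residual of a non-outlier grows nearly $\sqrt p/3$ times as fast as any of theirs.

## 4 Designs Attaining the Limitation

All fits in this section are unweighted. We say that a design has an intercept if its column space contains the constant vector.

For OLS, the proof of Theorem 1 suggests that most entries of the hat matrix should have magnitude close to $\sqrt p/n$. In addition, the outliers should carry little of the information in any direction. The following construction has both properties.

**Lemma 4.** *For $K\ge1$ and $0<\delta<1$, there is an integer $p_0$ with the following property. For all $p\ge p_0$ and $l\ge p_0p$, there is a design with an intercept, between $(1-\delta)p$ and $p$ columns, and at most $(1+\delta)l\sqrt p/K$ rows, such that $l_2(X,K)>l$.*

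*Proof.* Let $\kappa$ be a large integer depending only on $K$ and $\delta$. We choose $p_0$ after $\kappa$.

Let $d$ be the power of 4 in $[p^{2/5},4p^{2/5})$. Let $P$ be the largest prime with $P\equiv3\pmod4$ and $P^2d\le p-1$. Put $D=P^2d$. The prime number theorem for arithmetic progressions gives $D/p\to1$. Since $P$ has order $p^{3/10}$, we have $\kappa\sqrt d\le P$ and $\kappa P\le d/2$ for large $p$.

Take the families of unit vectors $\mathcal F_1\subset\mathbb R^{P^2}$ and $\mathcal F_2\subset\mathbb R^d$ from Appendix A, with their constants $\rho_1$ and $\rho_2$. Then $\rho=\rho_1\rho_2$ lies between $\kappa^2\sqrt D$ and $2\kappa^2\sqrt D$.

Let $z_1,\dots,z_n$ list the vectors $\pm f\otimes g$, for $f\in\mathcal F_1$ and $g\in\mathcal F_2$, each repeated $r$ times. Thus $n=2r\rho D$. Choose the smallest $r$ for which $n\ge(1+\delta/2)l\sqrt D/K$. Then
$$n\le(1+\delta/2)l\sqrt D/K+4\kappa^2D^{3/2}\le(1+\delta)l\sqrt p/K$$
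once $p_0\ge8K\kappa^2/\delta$. Also, $l/n\le K/\sqrt D\le1/\kappa$ for large $p$.

Set $x_i^T=(1,z_i^T)$. By (A.1), $\sum_iz_iz_i^T=(n/D)I$. Since $\sum_iz_i=0$,
$$h_{ij}=\frac1n+\frac Dn\,z_i^Tz_j.$$
Fix a set $L$ with $|L|\le l$.

*Step 1: the norm of $H_{LL}$.* Identify a unit vector $w\in\mathbb R^D$ with a $P^2\times d$ matrix $W$ with columns $W_s$. Applying (A.3) to $\mathcal F_2$, then Minkowski's inequality, and then (A.3) to $\mathcal F_1$, we obtain
$$\sum_{f,g}(f^TWg)^4\le3\sum_f\Big(\sum_s(f^TW_s)^2\Big)^2\le3\Big(\sum_s\Big(\sum_f(f^TW_s)^4\Big)^{1/2}\Big)^2\le9.$$
By the Cauchy–Schwarz inequality, $\sum_{i\in L}(z_i^Tw)^2\le\sqrt{18rl}$. Hence the spectral norm satisfies
$$\|H_{LL}\|\le\frac ln+\frac Dn\sqrt{18rl}=\frac ln+3\sqrt{\frac{lD}{n\rho}}\le\frac{4\sqrt K}{\kappa}.$$

*Step 2: the entries of $H$.* Write $H=E+F$, where $E_{ij}=(D/n)z_i^Tz_j$ if rows $i$ and $j$ differ in both factors $f$ and $g$, and $E_{ij}=0$ otherwise. By (A.2), $|E_{ij}|\le\mu:=\sqrt D/n$, and $l\mu\le K/(1+\delta/2)$.

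Each pair $(f,g)$ occurs in $2r$ rows, and $2rD/n=1/\rho$. Summing over the pairs that share a factor with row $j$ gives, for every $j$,
$$\sum_{i\in L}|F_{ij}|\le\frac ln+\frac{1+\rho_2\sqrt d+\rho_1P}{\rho}\le\frac4\kappa=:\eta.$$
As $F$ is symmetric, $\|F_{LL}\|\le\eta$. Therefore $\|E_{LL}\|\le8\sqrt K/\kappa$.

*Step 3: the vector $c$ in (2).* For large $\kappa$, Step 1 shows that $I-H_{LL}$ is invertible. Fix $j\notin L$, so that $c=H_{Lj}+H_{LL}c$. Put $c''=F_{Lj}+F_{LL}c$ and $c'=c-c''$. Then
$$\|c''\|_1\le\eta(1+\|c\|_1),\qquad(I-E_{LL})c'=E_{Lj}+E_{LL}c''.$$
The right side of the last equation has Euclidean norm at most $\sqrt l\,\mu(1+\|c''\|_1)$. Consequently,
$$\|c'\|_1\le A(1+\|c''\|_1),\qquad A=\frac{K}{(1+\delta/2)(1-8\sqrt K/\kappa)}.$$
Adding the two bounds gives $\|c\|_1\le A+(A+1)\eta(1+\|c\|_1)$. For large $\kappa$, it follows that
$$\|c\|_1\le\frac{A+(A+1)\eta}{1-(A+1)\eta}.$$
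The right side tends to $K/(1+\delta/2)$ as $\kappa\to\infty$. We fix $\kappa$ so that it is below $K$, and (2) completes the proof. ∎

**Theorem 2 (Sharp constant for OLS).** *Fix $K\ge1$, and let $p\to\infty$ with $n/p^{3/2}\to\infty$. There are $n\times p$ designs with an intercept such that*
$$l_2(X,K)\ge(1-o(1))\,Kn/\sqrt p.$$
*Consequently, $\max_Xl_2(X,1)=(1+o(1))n/\sqrt p$. For $K>1$, we have $\max_Xl_2(X,K)=(1+o(1))Kn/\sqrt p$ provided that $n/p^{5/2}\to\infty$.*

*Proof.* Fix $0<\delta<1$ and set
$$l=\big\lfloor(1-\sqrt\delta)(1+\delta)^{-2}Kn/\sqrt p\big\rfloor.$$
Then $l/p\to\infty$ and $l=o(n)$.

We build a block-diagonal design. Set one column aside, leaving $p-1$ to be filled. While the number $p'$ of unfilled columns is at least $p_0$, add the block given by Lemma 4 for $p'$ and $l$. At most $\delta p'$ columns remain after each step. These blocks therefore use at most
$$\frac{(1+\delta)l\sqrt p}{K(1-\sqrt\delta)}\le\frac n{1+\delta}$$
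rows in total.

Including the column set aside, between 1 and $p_0$ columns remain. Make each a block of $2l+1$ ones. This takes $o(n)$ rows, so the total is below $n$ for large $p$. Add the unused rows to one of these last blocks.

Every block has an intercept, and hence so does the whole design. Lemmas 3 and 4 give $l_2(X,K)>l$. Since $\delta$ is arbitrary, the first assertion follows. The other two follow from (1a), whose additive term is $2p$ for $K=1$ and $O(p^2)$ for fixed $K>1$. ∎

For other values of $q$, a factorial design determines the exponent.

**Theorem 3 (Two-level factorial designs).** *Let $q>1$ and $K\ge1$. Let the rows of $X$ be $(1,\xi^T)$, with every $\xi\in\{-1,1\}^{p-1}$ occurring equally often. Then $l_q(X,K)>\epsilon n$ whenever $0<\epsilon\le1/16$ and*
$$\epsilon\sqrt{2\log(2/\epsilon)}<2^{-q-3}(K/\sqrt p)^{q-1}.$$

*Proof.* Suppose that $b$ is $K$-swamping with $l\le\epsilon n$. Put $w=\hat\beta(b)$, $t=Xw$, and $M=\max_{i\in L}|e_i|$. If $w=0$, then $e=b$, which is not swamping. We may therefore rescale $b$ so that $\|w\|_2=1$. Then $KM\le\max_i|t_i|\le\sqrt p$.

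For uniformly chosen $i$, the variable $|t_i|$ is distributed as the absolute value of a sum of independent random signs with coefficients $w$. Its second moment is 1, and its fourth moment is at most 3. By the Paley–Zygmund inequality, $|t_i|\ge1/2$ for at least $3n/16$ indices. Hence
$$\frac1n\sum_{i\notin L}|t_i|^q\ge2^{-q-3}.$$

We also have $n^{-1}\sum_i\exp(\theta|t_i|)\le2\exp(\theta^2/2)$ for $\theta>0$. Applying Jensen's inequality on $L$ and optimizing over $\theta$ gives
$$\frac1n\sum_{i\in L}|t_i|\le\frac ln\sqrt{2\log(2n/l)}\le\epsilon\sqrt{2\log(2/\epsilon)}.$$

Finally, the inner product of (1) with $w$ yields
$$\sum_{i\notin L}|t_i|^q=\sum_{i\in L}t_i\psi(e_i)\le(\sqrt p/K)^{q-1}\sum_{i\in L}|t_i|.$$
The three displays contradict the assumption on $\epsilon$. ∎

Define the best attainable fraction as
$$\varepsilon_q(p)=\limsup_{n\to\infty}\ \max_X\ l_q(X,1)/n,$$
where the maximum is over $n\times p$ designs with an intercept.

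**Corollary 2.** *(i) For $1<q\le3$, there is $c_q>0$ such that, for all $p$,*
$$\frac{c_q}{p^{(q-1)/2}\sqrt{\log(2p)}}\le\varepsilon_q(p)\le\frac1{1+p^{(q-1)/2}}.$$

*(ii) For OLS, $\sqrt p\,\varepsilon_2(p)\to1$ as $p\to\infty$.*

*(iii) For $q\ge3$, we have $1/(2p)\le\varepsilon_q(p)\le1/(p+1)$. For $q\ge5$, we have $\varepsilon_q(p)=1/(2p)$.*

*Proof.* All upper bounds follow from Theorem 1. For (i), the stated lower bound satisfies the condition on $\epsilon$ in Theorem 3 when $c_q$ is small enough. For (ii), apply Theorem 2 with $n=n(p)\ge p^2$ so large that $\max_Xl_2(X,1)/n\le\varepsilon_2(p)+1/p$. For (iii), apply Lemma 3 to $p$ blocks of $n/p$ ones. ∎

### 4.1 Example

Consider simple regression, with rows $(1,\xi_i)$ and $n$ divisible by 4. In this case the optimum can be found exactly:
$$\max_Xl_q(X,1)=n/4\qquad\text{for every }q>1.$$
Placing half of the observations at each of two points gives $l_q(X,1)\ge n/4$ by Lemma 3. For the reverse inequality, we compare absolute sums, as Ellis and Morgenthaler (1992) did for $L_1$ regression.

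Split the ordered $\xi_i$ into four groups of equal size, with sums $S_1,\dots,S_4$. Changing the sign of $\xi$ if necessary, assume $S_1+S_4\ge S_2+S_3$. Let $Q$ be the top group, choose $\xi_0$ between the first two groups, and put $t_i=\xi_i-\xi_0$. Then
$$\sum_{i\in Q}|t_i|-\sum_{i\notin Q}|t_i|=S_1+S_4-S_2-S_3\ge0.$$

If the rows outside $Q$ have rank 1, a nonzero vector of the column space is supported on $Q$, and it is swamping. Otherwise, let $w$ minimize
$$q^{-1}\sum_{i\notin Q}|x_i^Tw|^q-\sum_{i\in Q}x_i^Tw.$$
Set $b_i=x_i^Tw+1$ on $Q$ and $b_i=0$ elsewhere. By (1), $\hat\beta(b)=w$, and the residuals on $Q$ equal 1. Since $t$ lies in the column space and is nonnegative on $Q$, equation (1) also gives
$$0<\sum_{i\in Q}|t_i|\le\max_{j\notin Q}|e_j|^{q-1}\sum_{i\notin Q}|t_i|.$$
Thus some observation outside $Q$ has $|e_j|\ge1$, and $b$ is 1-swamping.

Hence, in the setting of Hayashi's example, the best design reaches 25% and no design exceeds it.

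## 5 Concluding remarks

We determined how far the residual criterion for conflict extends from one outlier to many. For OLS with $p\to\infty$ and $n/p^{3/2}\to\infty$, the answer is $(1+o(1))n/\sqrt p$ outliers. This is about $2\sqrt p$ times what the uniform leverage bound $1/(2l)$ can certify. Nevertheless, it is a vanishing fraction of the sample, whereas the Student-$t$ posterior tolerates a fixed fraction. Neither fixed weights nor another exponent $q>1$ closes this gap. The limitation concerns the preliminary check and not the posterior itself.

Three cases are not settled here. For $1<q<3$ with $q\ne2$, the bounds in Corollary 2 differ by a factor of order $\sqrt{\log p}$. For OLS, the additive term $2p$ in Theorem 1 dominates when $p$ is much larger than $n^{2/3}$. Finally, weights that depend on the responses are outside the scope of Theorem 1.

## Appendix A: Two families of unit vectors

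Let $P\equiv3\pmod4$ be prime, let $d$ be a power of 4, and let $\kappa$ be a positive integer with $\kappa\sqrt d\le P$ and $\kappa P\le d/2$. Put
$$D_1=P^2,\qquad D_2=d,\qquad\rho_1=\kappa\sqrt d\,(P+1)/P,\qquad\rho_2=\kappa P.$$
We construct families $\mathcal F_\nu$ of $\rho_\nu D_\nu$ unit vectors in $\mathbb R^{D_\nu}$, for $\nu=1,2$, such that
$$\sum_{f\in\mathcal F_\nu}ff^T=\rho_\nu I,\tag{A.1}$$
$$|f^Tf'|\le D_\nu^{-1/2}\quad\text{for distinct }f,f'\in\mathcal F_\nu,\tag{A.2}$$
$$\sum_{f\in\mathcal F_\nu}(f^Tw)^4\le3\|w\|_2^4\quad\text{for all }w.\tag{A.3}$$

The first family follows the Steiner construction of Fickus et al. (2012). A Hadamard matrix of order $P+1$ exists by Paley (1933). Normalize its first column to ones and delete that column. The resulting sign matrix $S$ has $S^TS=(P+1)I$, and its distinct rows have inner product $-1$.

Index the coordinates of $\mathbb R^{P^2}$ by the points of the affine plane over the field with $P$ elements. Choose $\kappa\sqrt d$ slopes. For each line with one of these slopes and each row of $S$, place that row, divided by $\sqrt P$, on the points of the line, with zeros elsewhere. Each slope contributes $(P+1)I/P$ to the sum in (A.1). Distinct vectors have inner product $-1/P$ on the same line, $0$ on distinct parallel lines, and $\pm1/P$ on crossing lines. This proves (A.1) and (A.2) for $\mathcal F_1$.

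For the second family, we use the following consequence of the Kerdock construction (Calderbank et al., 1997). When $d\geq4$ is a power of 4, $\mathbb R^d$ has $d/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm d^{-1/2}$. Let $\mathcal F_2$ be the union of $\kappa P$ of these bases. Then (A.1) and (A.2) are immediate.

To prove (A.3), consider the matrices $ff^T-I/D_\nu$. Their Gram matrix in the trace inner product has entries $(f^Tf')^2-1/D_\nu$. Off the diagonal, these entries vanish except for orthogonal pairs, where they equal $-1/D_\nu$. Each vector is orthogonal to exactly $D_\nu-1$ others in its family. The absolute row sums are therefore at most 2, and so is the spectral norm. For a unit vector $w$, this gives $\sum_f\{(f^Tw)^2-1/D_\nu\}^2\le2$. Expanding the square and using (A.1), we obtain
$$\sum_f(f^Tw)^4\le2+\rho_\nu/D_\nu\le3.$$
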